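# Single-Loop Gradient Descent and Perturbed Ascent Finds Local Minimizers under Nonconvex Functional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop primal-dual methods can find Karush-Kuhn-Tucker (KKT) points of problems with nonconvex inequality constraints, but a KKT point may be a saddle. Methods known to exclude saddles under such constraints use inner loops, Hessians, or projections onto the feasible set. We show that the gradient descent and perturbed ascent (GDPA) algorithm of Lu (2022) needs none of these. From almost every primal initialization, it avoids all strict saddles at which strict complementarity holds, although its penalty diverges and its dual update is discontinuous. On generic problems that satisfy the usual regularity condition, its last iterate converges to a strict local minimizer. Strict complementarity cannot be dropped: we construct a smooth problem on which an open set of orbits converges to a saddle with a two-sided feasible direction of negative curvature. Finally, we show that Gaussian gradient noise removes this obstruction. With noise, all but a vanishing fraction of the iterates are approximate second-order KKT points, without strict complementarity or linear independence of the constraint gradients.

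## 1. Introduction

We study the problem
$$
\mathbb P1:\qquad \min_{x\in\mathbb R^d} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}
$$
where $f:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^m$ are twice continuously differentiable and need not be convex. Lu (2022) proposed GDPA for this problem, with an $\mathcal O(\epsilon^{-3})$ bound for finding an $\epsilon$-approximate KKT point. Each iteration takes one primal step and one dual step, so GDPA is about as simple as gradient descent.

Gradient descent, however, does more than find stationary points. From a random start it almost surely avoids strict saddles (Lee et al., 2016). We ask whether this remains true for a single-loop method under nonconvex constraints.

### 1.1 Motivating Examples

**Saddles created by a constraint.** Minimize $\frac12\|x-a\|^2$ subject to $\frac12(1-\|x\|^2)\le0$, where $d\ge2$ and $0<\|a\|<1$. The objective is strongly convex. Yet $-a/\|a\|$, the worst point of the unit sphere, is a KKT point. Its Lagrangian Hessian is $-\|a\|I$.

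**Neyman-Pearson classification with a hidden layer.** If two hidden units have equal weights, gradient steps keep them equal. A KKT point found within this symmetric subspace is a KKT point of the whole problem. It is a saddle whenever separating the two units lowers the Lagrangian to second order.

**Budgets met at no cost.** When a loss has flat directions, a budget constraint can be active with a zero multiplier. Strict complementarity then fails.

### 1.2 Related Work

**Single-Loop Methods.** Work after GDPA has treated stochastic data (Alacaoglu and Wright, 2024) and reached $\mathcal O(\epsilon^{-5/2})$ for related minimax and composite problems (Zhang et al., 2026; Li et al., 2026). These guarantees are first-order.

**Random Initialization.** Saddle avoidance is known for varying step-sizes (Panageas et al., 2019; Muşat and Boumal, 2026) and for primal-dual methods with linear equality constraints (Hong et al., 2018). The closest work with a diverging penalty is Swenson et al. (2022), where the constraint is a linear subspace. Davis and Drusvyatskiy (2022) treat damped proximal methods at saddles on an active manifold. For (1) with independent active gradients, that hypothesis amounts to strict complementarity.

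Nouiehed et al. (2018) show that projected gradient descent can converge with positive probability to a point with a one-sided feasible direction of negative curvature. In our counterexample the direction is tangent to every active constraint.

**Noise and Curvature Steps.** The avoidance theorems for stochastic subgradient and proximal methods of Davis et al. (2021), Bianchi et al. (2024) and Qiu et al. (2026) also use active manifolds. The preprint arXiv:2612.49702 dispenses with strict complementarity in sparse optimization through event-triggered randomization. Augmented Lagrangian methods with second-order inner solvers reach second-order points without strict complementarity (Andreani et al., 2017).

**Table 1.** Guarantees against strict saddles. SC is strict complementarity.

| Method | Constraints | Implementation | Randomness | Needs SC |
|---|---|---|---|---|
| Hong et al. (2018) | linear equality | single-loop | initialization | n/a |
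| Swenson et al. (2022) | linear equality | single-loop | noise | n/a |
| Davis and Drusvyatskiy (2022) | through a proximal map | subproblems | initialization | yes |
| Davis et al. (2021) | nonconvex | projections | noise | yes |
| Andreani et al. (2017) | nonconvex | inner loop, Hessians | none | no |
| **GDPA (this work)** | nonconvex inequality | **single-loop** | initialization | yes |
| **Noisy GDPA (this work)** | nonconvex inequality | **single-loop** | noise | **no** |

### 1.3 Main Contributions of This Work

- **Saddle Avoidance.** GDPA avoids strictly complementary strict saddles, isolated or not, from almost every primal start (Theorem 1). We know of no earlier result of this kind for a single-loop primal-dual method with nonconvex inequality constraints.
- **Local Minimizers.** On generic regular problems, the last iterate converges to a strict local minimizer at rate $\mathcal O(r^{-p})$, for any chosen penalty exponent $p\in(0,1)$ (Theorem 2).
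- **Sharpness.** Two active constraints with zero multipliers can defeat random initialization (Theorem 3).
- **Noise.** Gaussian noise gives second-order stationarity with no nondegeneracy assumption (Theorem 4).

## 2. Gradient Descent and Perturbed Ascent Algorithm

Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$, with all derivatives taken in $x$. Let $J$ be the Jacobian of $g$, and write $g_+=[g]_+$ for the componentwise positive part. Fix a dual perturbation $\tau\in(0,1]$ and put $\theta=1-\tau$. Starting from $x_1$ and $\lambda_1=0$, GDPA computes
$$
\begin{aligned}
\mu_r&=[\theta\lambda_r+\beta_rg(x_r)]_+,\\
x_{r+1}&=x_r-\alpha_r\big(\nabla f(x_r)+J(x_r)^{\top}\mu_r\big),\\
[\lambda_{r+1}]_i&=\begin{cases}\big[\theta[\lambda_r]_i+\beta_rg_i(x_{r+1})\big]_+,&[\mu_r]_i>0,\\ 0,&[\mu_r]_i=0.\end{cases}
\end{aligned} \tag{2}
$$
This is the algorithm of Lu (2022) with $\mathcal X=\mathbb R^d$. Simple constraints, such as bounds, are listed among the $g_i$. With $s_r=\alpha_r\beta_r$, we always assume
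$$
\beta_r=\beta_1r^p\ \ (0<p<1),\qquad \alpha_r\text{ nonincreasing},\qquad \sum_r\alpha_r=\infty,\qquad rs_r\to\infty. \tag{3}
$$
Lu's schedule has $p=1/3$ and $s_r\to s>0$.

*Noisy GDPA* replaces $\nabla f(x_r)$ by $\nabla f(x_r)+\nu\xi_r$, where $\nu>0$ and the $\xi_r$ are independent standard Gaussian vectors.

## 3. Theoretical Guarantees

### 3.1 Assumptions

Let $P(x)=\frac12\|g_+(x)\|^2$, so that $\nabla P=J^\top g_+$.

**Assumption 1** (Smoothness). The functions $f$ and $g$ are $C^2$. Everywhere, $\|\nabla f\|\le M$, $\|\nabla^2f\|\le L_f$, $\|J\|\le U$, and $\|\sum_i\lambda_i\nabla^2g_i\|\le L_J\|\lambda\|$ for all $\lambda$. The gradient $\nabla P$ is $L$-Lipschitz, with $L\ge U^2$.

The last requirement follows from the others when $g_+$ is bounded, as in Lu (2022). It also allows affine constraints.

**Assumption 2** (Regularity condition). The feasible set $\Omega$ is bounded, and for some $\sigma\in(0,U]$,
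$$
\sigma\|g_+(x)\|\le\|J(x)^\top g_+(x)\|\qquad\text{for all }x. \tag{4}
$$

### 3.2 Main Results

**Definition 1.** Let $x^*$ be a KKT point with active set $A$. Suppose that the gradients $\nabla g_i(x^*)$, $i\in A$, are linearly independent (LICQ), and let $\lambda^*$ be the multiplier. The *reduced Hessian* is the quadratic form $\nabla^2\mathcal L(x^*,\lambda^*)$ on $\ker J_A(x^*)$. The point is

- a *strict saddle* if the reduced Hessian has a negative eigenvalue;
- *strictly complementary* if $\lambda_i^*>0$ for all $i\in A$;
- *nondegenerate* if it is strictly complementary and its reduced Hessian is nonsingular.

**Saddle Avoidance.** In the first theorem only the primal start is random.

**Theorem 1.** *Suppose that Assumption 1 holds, that $s_r\to s>0$, and that for some $G>0$ and all $r$,*
$$
s_r\le\frac{\tau^2}{6\,(U^2+L_JG+L_f/\beta_1)}. \tag{5}
$$
*Then the set of $x_1$ for which $\sup_r\|g_+(x_r)\|\le G$ and $x_r$ converges to a strictly complementary strict saddle has Lebesgue measure zero.*

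Under Assumption 2, Lemma 1 below supplies the bound $G$.

**Local Minimizers.** Nondegeneracy is generic, as in Spingarn and Rockafellar (1979).

**Proposition 1.** *Let $f,g$ be $C^2$. For almost every $(c,u)\in\mathbb R^d\times\mathbb R^m$, all KKT points of $\min\{f(x)+\langle c,x\rangle:g(x)\le u\}$ are nondegenerate.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that all KKT points are nondegenerate. For each bounded set $B\subset\mathbb R^d$ there is $s_0>0$ with the following property. If $s_r\le s_0$ and $s_r\to s>0$, then for almost every $x_1\in B$ the pair $(x_r,\lambda_r)$ converges to a strict local minimizer $x^*$ of (1) and its multiplier. Moreover,*
$$
\|x_r-x^*\|=\mathcal O(r^{-p}).
$$

The constant in this rate depends on the problem and on $x_1$.

**Failure without Strict Complementarity.**

**Theorem 3.** *For every $\tau\in(0,1]$ and every schedule (3) with $\sup_r s_r$ small enough, there is a problem in $\mathbb R^4$ with affine constraints and a $C^\infty$ objective such that:*

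1. *Assumptions 1 and 2 hold, with constants independent of the schedule.*
2. *The origin is a strict saddle with two active constraints, both with zero multiplier.*
3. *GDPA converges to the origin from every point of a nonempty open set.*

**Second-Order Points with Noise.**

**Definition 2.** A point $x$ is an *$\epsilon$-second-order KKT point* if some $\lambda\ge0$ satisfies
$$
\|\nabla\mathcal L(x,\lambda)\|\le\epsilon,\qquad\|g_+(x)\|\le\epsilon,\qquad\sum_i|\lambda_ig_i(x)|\le\epsilon,
$$
and $v^\top\nabla^2\mathcal L(x,\lambda)v\ge-\epsilon\|v\|^2$ for every $v$ orthogonal to all $\nabla g_i(x)$ with $g_i(x)\ge-\epsilon$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Run noisy GDPA from any $x_1$ with $\alpha_r=\alpha_1r^{-1/2}$ and $0<p<1/4$, where $\alpha_1,\beta_1,\nu>0$ are arbitrary. Almost surely, for every $\epsilon>0$,*
$$
\sum_{r:\ x_r\text{ is not an }\epsilon\text{-second-order KKT point}}\frac1r<\infty .
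$$
*In particular, these indices have density zero. Every strict saddle, strictly complementary or not, has a neighborhood in which the iterates spend a vanishing fraction of their time.*

### 3.3 Convergence Analysis

We state the main lemmas here and give all proofs in the appendix.

**Boundedness of Dual Variable.** Put
$$
F_r=f+\frac{\beta_r}{\tau}P,\qquad \hat\lambda_r=\frac{\beta_r}{\tau}g_+(x_r).
$$
Then $\nabla F_r(x_r)=\nabla\mathcal L(x_r,\hat\lambda_r)$. The dual perturbation makes $\mu_r$ track $\hat\lambda_r$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $s_r\le\bar s:=\sigma\tau^2/(24UL)$.*

1. *For $x_1$ in a bounded set, $\sup_r\|g_+(x_r)\|\le G$, with $G$ independent of $(\alpha_r)$.*
2. *The sequences $x_r,\lambda_r,\mu_r,\hat\lambda_r$ are bounded. For noisy GDPA they are bounded in $L^2$. This part needs $s_r\le\bar s$ only for large $r$.*

**Lemma 2.** *Under the hypotheses of Theorem 1, let $x_r$ converge to a strictly complementary KKT point $x^*$ satisfying LICQ. Then $\lambda_r,\mu_r\to\lambda^*$, their entries outside $A$ eventually vanish, and $g_A(x_r)=\mathcal O(1/\beta_r)$.*

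**A Moving Tangent Space.** Near a saddle, one step expands by only $1+\Theta(\alpha_r)$. The error from linearizing the penalty at $x^*$ can be much larger than $\alpha_r$. We therefore compare two orbits through the orthogonal projector $\Pi(x_r)$ onto $\ker J_A(x_r)$. It annihilates the difference of their multipliers exactly, and it moves slowly compared with $\alpha_r$.

Call an orbit *$(\eta,R)$-trapped at $x^*$* if, for all $r\ge R$, the norms of $x_r-x^*$, $\lambda_r-\lambda^*$ and $\mu_r-\lambda^*$ are less than $\eta$, and $\lambda_r,\mu_r$ vanish outside $A$.

**Lemma 3.** *Under the hypotheses of Theorem 1, let $x^*$ be a strictly complementary strict saddle. Let $v$ be a unit eigenvector of its reduced Hessian with negative eigenvalue. There is $\kappa>0$ such that the following holds for all small $\eta$ and large $R$. If two $(\eta,R)$-trapped orbits satisfy*
$$
x_r-x_r'\in\mathbb Rv,\qquad\|\lambda_r-\lambda_r'\|\le\kappa\beta_r\|x_r-x_r'\|
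$$
*at some $r\ge R$, then $x_r=x_r'$.*

To deduce Theorem 1, we show that the states reachable from $\lambda_1=0$ lie on graphs over the primal variable. Along trapped orbits, these graphs become almost flat in the direction $v$.

**Free Energy.** Without strict complementarity the active set can keep changing, and these changes can cancel the expansion. Theorem 4 uses a different quantity. For a function $F$, a temperature $T>0$ and a probability density $\rho$, define
$$
\mathcal F(\rho)=\int(F+T\log\rho)\,\rho,\qquad \mathcal I(\rho)=\int\|\nabla F+T\nabla\log\rho\|^2\rho .
$$
Noisy steps dissipate $\mathcal F$ at a rate comparable to $\mathcal I$. One direction of concavity forces dissipation, even if the Hessian is discontinuous.

**Lemma 4.** *Let $\nabla F$ be Lipschitz, let $\rho$ be a positive $C^1$ density, and let $\gamma,\ell>0$. Let $S$ be a bounded set such that each $x\in S$ has a unit vector $v$ with $v^\top\nabla^2Fv\le-\gamma$ almost everywhere on $B(x,3\ell)$. Then*
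$$
\mathcal I(\rho)\ge2\gamma T\int_{S+B(0,\ell)}\rho-4\cdot7^d\,\frac{T^2}{\ell^2}.
$$

## 4. Discussion

### 4.1 Regularity Condition

Condition (4) controls feasibility and the size of the multipliers. LICQ appears in Definition 1 for a separate reason. Without a rank condition, even a strict local minimizer can have a tangent direction of negative curvature for every multiplier (Anitescu, 2000). Definition 2 avoids this difficulty by using the constraint gradients at the iterate, as the sequential condition of Andreani et al. (2017) does.

### 4.2 Comparison with Existing Works

**GDPA.** The theorem of Lu (2022) concerns first-order stationarity of an averaged output and requires $\tau$ close to one. Theorem 2 concerns the last iterate, gives a local minimizer, and allows every $\tau$. It is asymptotic and does not improve the worst-case complexity. Our proofs do not use the results of that paper.

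**Second-Order Methods.** Theorem 4 gives the type of stationarity obtained by second-order augmented Lagrangian methods, using one gradient step per iteration. Like those methods, it tests curvature on a tangent subspace, which can be smaller than the critical cone. It needs isotropic Gaussian noise and smaller primal steps than Theorem 1. Theorem 3 also covers these smaller steps, so the improvement is due to the noise.

## 5. Concluding Remark

A single primal-dual loop suffices to find local minimizers of generic regular problems with nonconvex constraints. Random initialization excludes strictly complementary strict saddles, can fail at other strict saddles, and can be replaced there by noise. Our counterexample is smooth but not analytic. We leave open whether Theorem 1 holds without strict complementarity for analytic data, and whether Theorem 4 holds with $\alpha_r\sim1/\beta_r$.

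## A. Preliminaries

### A.1 Notations

Write the primal step as $x_{r+1}=x_r-\alpha_rb_r$, where $b_r=w_r+J(x_r)^\top\mu_r$ and $w_r$ is the exact or noisy objective gradient. Put
$$
E_r=U\|\mu_r-\hat\lambda_r\|.
$$
Constants $C$ do not depend on $r$ and may change between lines.

### A.2 Inequalities

**Inexact gradient step.** If $\nabla\phi$ is $L_\phi$-Lipschitz and $0<\eta\le1/(4L_\phi)$, the descent lemma and Young's inequality give
$$
\phi\big(x-\eta(\nabla\phi(x)+e)\big)\le\phi(x)-\frac\eta2\|\nabla\phi(x)\|^2+\frac{5\eta}4\|e\|^2. \tag{A1}
$$

**Dual tracking.** An entry of $\lambda_{r+1}$ vanishes whenever that entry of $\mu_r$ does. On the other entries, nonexpansiveness of $[\cdot]_+$ applies. Hence
$$
\|\lambda_{r+1}-\mu_r\|\le s_rU\|b_r\|. \tag{A2}
$$
Since $\hat\lambda_{r+1}=[\theta\hat\lambda_{r+1}+\beta_{r+1}g(x_{r+1})]_+$, we have $\|\mu_{r+1}-\hat\lambda_{r+1}\|\le\theta\|\lambda_{r+1}-\hat\lambda_{r+1}\|$. Since $1-\beta_r/\beta_{r+1}\le1/r$,
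$$
\|\hat\lambda_{r+1}-\hat\lambda_r\|\le\frac{s_rU}{\tau}\|b_r\|+\frac1r\|\hat\lambda_{r+1}\|.
$$
Combining these bounds and using $\theta(1+1/\tau)\le1/\tau$ yields
$$
E_{r+1}\le\theta E_r+\frac{s_rU^2}{\tau}\|b_r\|+\frac Ur\|\hat\lambda_{r+1}\|. \tag{A3}
$$

**Joint descent.** Suppose that $q,E,E^+,e\ge0$ and
$$
\phi^+\le\phi-\frac\eta2q^2+\frac{5\eta}4E^2,\qquad E^+\le\theta E+\tau\Big(\frac{q+E}6+e\Big).
$$
Convexity gives $(E^+)^2\le\theta E^2+\tau(q^2+E^2)/12+3\tau e^2$. Therefore
$$
\phi^++\frac{2\eta}\tau(E^+)^2\le\phi+\frac{2\eta}\tau E^2-\frac\eta4(q^2+E^2)+6\eta e^2. \tag{A4}
$$

### A.3 Upper Bound of Dual Variable: Proof of Lemma 1

Apply (A1) to $P$ with step $s_r/\tau$, and use (4):
$$
\frac{\beta_r^2}{\beta_{r+1}^2}\|\hat\lambda_{r+1}\|^2\le\Big(1-\frac{s_r\sigma^2}\tau\Big)\|\hat\lambda_r\|^2+\frac{5s_r}{2\tau}\big(\|w_r\|+E_r\big)^2. \tag{A5}
$$
Let $r\ge r_0:=\lceil16U/(\sigma\tau)\rceil$. Suppose that positive numbers $m_r,m_{r+1}$ satisfy
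$$
\|w_r\|\le m_r,\qquad\frac{m_{r+1}^2}{\beta_{r+1}^2}\ge\Big(1-\frac{s_r\sigma^2}{4\tau}\Big)\frac{m_r^2}{\beta_r^2}. \tag{A6}
$$
We claim that the bounds
$$
\sigma\|\hat\lambda_r\|\le4m_r,\qquad E_r\le m_r \tag{A7}
$$
pass from $r$ to $r+1$.

The right side of (A5), multiplied by $\sigma^2$, is at most $16m_r^2(1-3s_r\sigma^2/(8\tau))$. This gives the first bound. Next, $\|b_r\|\le6Um_r/\sigma$, so (A3) gives
$$
E_{r+1}\le(1-3\tau/4)m_r+(\tau/4)m_{r+1}.
$$
By (A6), $m_{r+1}\ge(1-\tau/4)m_r$, and the second bound follows. The same calculation works with $L^2$ norms.

Up to index $r_0$, all quantities are bounded uniformly over $s_r\le\bar s$ and bounded $x_1$, because (2) has linear growth. For part 1, take $m_r=C\beta_r$ with $C$ large.

For part 2, take $m_r$ to be a large constant. Then (A6) holds for large $r$, since $rs_r\to\infty$. This bounds $\hat\lambda_r$ and $\mu_r$, and (A2) bounds $\lambda_r$. Finally, (4) says that the gradient of $\|g_+\|$ has norm at least $\sigma$ outside $\Omega$. Following its descent flow gives $\sigma\operatorname{dist}(x,\Omega)\le\|g_+(x)\|$, which bounds $x_r$. ∎

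## B. Saddle Avoidance

### B.1 Convergence of Dual Variable: Proof of Lemma 2

For $i\notin A$, eventually $[\lambda_{r+1}]_i\le[\theta[\lambda_r]_i-c\beta_r]_+$ for some $c>0$. These entries of $\lambda_r$, $\mu_r$ and $\hat\lambda_r$ therefore vanish after finitely many steps. We discard them. If $A$ is empty there is nothing more to prove.

Now $J_*=J(x^*)$ has full row rank. Define
$$
y_r=\frac{\beta_r}\tau g(x_r),\qquad V(y)=\tfrac12\|[y]_+\|^2-\langle\lambda^*,y\rangle+\tfrac12\|\lambda^*\|^2\ge0 .
$$
Let $\zeta_r=J_*^\top(J_*J_*^\top)^{-1}y_r$ and $\phi(\zeta)=V(J_*\zeta)$. The gradient of $\phi$ is $U^2$-Lipschitz, and $\nabla\phi(\zeta_r)=J_*^\top(\hat\lambda_r-\lambda^*)$. Denote the norm of this vector by $q_r$.

Because $x_r\to x^*$ and $\beta_{r+1}-\beta_r$ is bounded,
$$
\begin{aligned}
b_r&=J_*^\top(\mu_r-\lambda^*)+o(1)(1+q_r+E_r),\\
\zeta_{r+1}&=\zeta_r-\frac s\tau J_*^\top(\mu_r-\lambda^*)+o(1)(1+q_r+E_r).
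\end{aligned}
$$
The last term of (A3) is $o(1)$, and $s_rU^2/\tau\le\tau/6$ by (5). Apply (A1), (A3) and (A4) with $\eta=s/\tau$. For $\mathcal V_r=V(y_r)+2sE_r^2/\tau^2$ and large $r$, we obtain
$$
\mathcal V_{r+1}\le\mathcal V_r-\frac s{8\tau}(q_r^2+E_r^2)+o(1).
$$
If $q_r$ is small, then $[y_r]_+$ is close to $\lambda^*$. Since $\lambda^*>0$, so is $y_r$. Thus $q_r^2+E_r^2$ is bounded away from zero when $\mathcal V_r\ge\epsilon$, for each $\epsilon>0$.

Eventually, then, $\mathcal V_r$ drops by a fixed amount whenever it exceeds $\epsilon$, and it never rises by more than $o(1)$. Hence $\mathcal V_r\to0$. This gives $y_r\to\lambda^*$, $\mu_r\to\lambda^*$ and $b_r\to0$. By (A2), $\lambda_r\to\lambda^*$. ∎

### B.2 An Invariant Cone: Proof of Lemma 3

Discard the inactive constraints. For small $\eta$, no remaining entry of a trapped orbit is clipped or reset. Put $H=\nabla^2\mathcal L(x^*,\lambda^*)$ and $\Pi_*=\Pi(x^*)$. Below, $\varepsilon$ denotes a bound that tends to zero as $\eta\to0$ and $R\to\infty$. Implied constants do not depend on $\eta$ or $R$.

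For two trapped orbits, define
$$
\delta_r=x_r-x_r',\quad\omega_r=\frac{\lambda_r-\lambda_r'}{\beta_r},\quad z_r=(J_*\delta_r,\omega_r),\quad t_r=\Pi(x_r)\delta_r,
$$
and $\Delta_r=\|\delta_r\|+\|\omega_r\|$. Then
$$
\delta_r=\Pi_*t_r+\mathcal O(\|z_r\|+\varepsilon\Delta_r),\qquad\Delta_r\le C(\|t_r\|+\|z_r\|). \tag{B1}
$$
Subtracting the two primal updates gives
$$
\delta_{r+1}=\delta_r-\alpha_r\big[\nabla\mathcal L(x_r,\mu_r')-\nabla\mathcal L(x_r',\mu_r')\big]-\alpha_rJ(x_r)^\top(\mu_r-\mu_r'). \tag{B2}
$$
The bracket equals $H\delta_r+\mathcal O(\varepsilon\|\delta_r\|)$.

**Step 1: Normal and dual differences contract.** We have
$$
\frac{\mu_r-\mu_r'}{\beta_r}=\theta\omega_r+J_*\delta_r+\mathcal O(\varepsilon\Delta_r),\qquad\omega_{r+1}=\theta\omega_r+J_*\delta_{r+1}+\mathcal O(\varepsilon\Delta_r).
$$
With $K=sJ_*J_*^\top$, equation (B2) yields
$$
z_{r+1}=Qz_r+\mathcal O(\varepsilon\Delta_r),\qquad Q=\begin{pmatrix}I-K&-\theta K\\ I-K&\theta(I-K)\end{pmatrix}.
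$$
Each eigenvalue $k$ of $K$ lies in $(0,1)$. The corresponding $2\times2$ block of $Q$ has determinant $\theta(1-k)\in[0,1)$. Its trace $(1+\theta)(1-k)$ lies strictly between $0$ and one plus the determinant. Both of its eigenvalues are therefore inside the unit disc. In a suitable norm $|\cdot|$, for some $\varrho<1$,
$$
|z_{r+1}|\le\varrho|z_r|+C\varepsilon\Delta_r. \tag{B3}
$$

**Step 2: Tangential differences follow the reduced Hessian.** A trapped orbit has $\|x_{r+1}-x_r\|\le C\eta\alpha_r$. Since $\Pi$ is $C^1$ near $x^*$, we get $\Pi(x_{r+1})-\Pi(x_r)=\mathcal O(\varepsilon\alpha_r)$. Also, $\Pi(x_r)$ annihilates the last term of (B2). Together with (B1), this gives
$$
t_{r+1}=(I-\alpha_r\Pi_*H\Pi_*)t_r+\mathcal O\big(\alpha_r(|z_r|+\varepsilon\Delta_r)\big).
$$
Let $a_r$ and $c_r$ be the norms of the components of $t_r$ in the negative and nonnegative eigenspaces of $\Pi_*H\Pi_*$. Let $-\gamma$ be the negative eigenvalue closest to zero. For large $R$,
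$$
\begin{aligned}
a_{r+1}&\ge(1+\gamma\alpha_r)a_r-C\alpha_r(|z_r|+\varepsilon\Delta_r),\\
c_{r+1}&\le c_r+C\alpha_r(|z_r|+\varepsilon\Delta_r).
\end{aligned} \tag{B4}
$$

**Step 3: The cone.** Choose $\kappa_0\in(0,1]$ with $C\kappa_0\le\gamma/8$. Consider the conditions $c_r\le a_r$ and $|z_r|\le\kappa_0a_r$. They imply $\Delta_r=\mathcal O(a_r)$. For small $\varepsilon$, (B3) and (B4) then give
$$
a_{r+1}\ge(1+\tfrac34\gamma\alpha_r)a_r,\qquad c_{r+1}\le(1+\tfrac14\gamma\alpha_r)a_r,\qquad|z_{r+1}|\le\kappa_0a_r.
$$
So the conditions persist. If $a_r>0$, the sequence $(a_k)_{k\ge r}$ diverges, because $\sum\alpha_k=\infty$. This contradicts $\|\delta_k\|\le2\eta$.

Under the hypothesis of the lemma, $z_r=(0,\omega_r)$, $a_r\ge\|\delta_r\|/2$ and $c_r=\mathcal O(\varepsilon\|\delta_r\|)$. The cone conditions hold if $\kappa$ is a small enough multiple of $\kappa_0$. Hence $\delta_r=0$. ∎

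### B.3 Proof of Theorem 1

We consider only orbits with $\|g_+(x_r)\|\le G$ for all $r$. By induction, they satisfy $\|\lambda_r\|,\|\mu_r\|\le\beta_rG/\tau$.

**Step 1: Reachable states lie on graphs.** Let $D_r$ and $D_r'$ be the diagonal $0/1$ matrices that mark the positive entries of $\mu_r$ and $\lambda_{r+1}$. Then
$$
\mu_r=D_r(\theta\lambda_r+\beta_rg(x_r)),\qquad\lambda_{r+1}=D_r'(\theta\lambda_r+\beta_rg(x_{r+1})).
$$
If these matrices are frozen, $(x_r,\lambda_r)$ becomes a $C^1$ function of $x_1$. It agrees with GDPA at every start that produces the same matrices. We claim that at such a start $X_r=\partial x_r/\partial x_1$ is invertible and
$$
\frac{\partial\lambda_r}{\partial x_1}=\beta_rW_rX_r,\qquad\|W_r\|\le\frac{2U}\tau.
$$
This holds for $r=1$ with $W_1=0$. Differentiating the primal step gives $X_{r+1}=M_rX_r$, where
$$
M_r=I-\alpha_r\nabla^2\mathcal L(x_r,\mu_r)-s_rJ(x_r)^\top D_r\big(\theta W_r+J(x_r)\big).
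$$
By (5), $\|I-M_r\|\le\tau/2$. So $M_r$ is invertible and $\theta\|M_r^{-1}\|\le1-\tau/2$. Differentiating the dual step gives
$$
W_{r+1}=\frac{\beta_r}{\beta_{r+1}}D_r'\big(\theta W_rM_r^{-1}+J(x_{r+1})\big). \tag{B5}
$$
Its norm is at most $(1-\tau/2)2U/\tau+U=2U/\tau$, which proves the claim.

**Step 2: The graphs flatten along $v$.** Fix $x^*,v,\kappa$ as in Lemma 3, and use $\varepsilon$ as in Section B.2. Along a trapped orbit, for $r\ge R$, both $D_r$ and $D_r'$ select $A$, and $J_A(x_r)v=\mathcal O(\varepsilon)$. Thus
$$
\|(I-M_r)v\|\le s_rU\|W_rv\|+C\varepsilon.
$$
Substituting $M_r^{-1}v=v+M_r^{-1}(I-M_r)v$ in (B5), we find
$$
\|W_{r+1}v\|\le\Big(\theta+\frac{2s_rU^2}\tau\Big)\|W_rv\|+C\varepsilon\le\Big(1-\frac{2\tau}3\Big)\|W_rv\|+C\varepsilon.
$$
Fix a small $\eta=\eta(x^*)$. For every large $R$ there is then $R'\ge R$ such that $\|W_{R'}v\|\le\kappa/2$ on all $(\eta,R)$-trapped orbits.

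**Step 3: Trapped orbits start in a null set.** Their starting points form a Borel set. Split it into finitely many pieces according to $(D_r,D_r')_{r<R'}$.

By Step 1, each point of a piece has a neighborhood $N$ that the frozen map $x_1\mapsto x_{R'}$ sends diffeomorphically onto a ball. On that ball, $\lambda_{R'}/\beta_{R'}$ is a $C^1$ function of $x_{R'}$. By Step 2, after shrinking the ball, its derivative along $v$ has norm at most $\kappa$.

Lemma 3 now shows that the image of the part of the piece in $N$ meets each line parallel to $v$ at most once. This image is null by Fubini's theorem, and so is its preimage in $N$. Countably many such neighborhoods cover each piece.

**Step 4: All saddles.** For each $A$, consider the pairs $(x^*,\lambda^*)$ of strictly complementary strict saddles with active set $A$. Countably many of the balls $B((x^*,\lambda^*),\eta(x^*))$ cover these pairs. By Lemma 2, an orbit converging to such a saddle is trapped at one of the chosen centers for all large $R$. The set in the theorem is therefore contained in a countable union of null sets. ∎

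## C. Convergence of GDPA to Local Minimizers

### C.1 Proof of Proposition 1

For $A\subset\{1,\dots,m\}$, consider the $C^1$ map of $\mathbb R^{d+|A|}$ to itself given by
$$
(x,\lambda_A)\mapsto\big(-\nabla f(x)-J_A(x)^\top\lambda_A,\ g_A(x)\big).
$$
Its critical values form a null set by Sard's theorem. The image of each hyperplane $\{\lambda_i=0\}$ is also null. For almost every $(c,u)$, the vector $(c,u_A)$ avoids these sets for all $A$.

A KKT pair with active set $A$ is a preimage of $(c,u_A)$. Its active multipliers are therefore positive, and its KKT matrix is nonsingular. The latter property is equivalent to LICQ together with a nonsingular reduced Hessian. ∎

### C.2 Proof of Theorem 2

Take $G$ from Lemma 1. Choose $s_0\le\bar s$ so that (5) holds and $s_0(L_f/\beta_1+L/\tau)\le1/4$.

**Stationarity.** Put $q_r=\|\nabla F_r(x_r)\|$, so that $\|b_r\|\le q_r+E_r$. By Lemma 1, the last term of (A3) is $\mathcal O(1/r)$, and
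$$
F_{r+1}(x_{r+1})-F_r(x_{r+1})\le C\,\frac{\beta_{r+1}-\beta_r}{\beta_{r+1}^2}, \tag{C1}
$$
which is summable. Apply (A1) to $F_r$ and then (A4), with $\eta=\alpha_r$. Up to summable errors, the potential $F_r(x_r)+2\alpha_rE_r^2/\tau$ decreases by at least $\alpha_rq_r^2/4$ at each step. It is bounded below, so $\sum\alpha_rq_r^2<\infty$.

**Convergence.** Let $\mathcal K$ be the set of KKT points with a multiplier of norm at most $\sup_r\|\hat\lambda_r\|$. It is compact. Nondegenerate KKT points are isolated, by strict complementarity and the inverse function theorem, so $\mathcal K$ is finite.

Every limit of a subsequence with $q_r\to0$ lies in $\mathcal K$. Hence, for each $\delta>0$, $q_r$ is bounded away from zero at all late iterates with $\operatorname{dist}(x_r,\mathcal K)\ge\delta$. The sum of $\alpha_r$ over these iterates is finite. Since $b_r$ is bounded, their steps have finite total length.

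Because $\sum\alpha_r=\infty$, the orbit returns infinitely often to the $\delta$-neighborhood of $\mathcal K$. Its steps tend to zero, so $\limsup\operatorname{dist}(x_r,\mathcal K)\le\delta$. As $\delta$ is arbitrary and $\mathcal K$ is finite, $x_r$ converges to one point $x^*\in\mathcal K$.

Lemma 2 gives $\lambda_r\to\lambda^*$. By Theorem 1, for almost every $x_1\in B$ the reduced Hessian has no negative eigenvalue. It is then positive definite, and $x^*$ is a strict local minimizer.

**Rate.** Let $t_r=\Pi(x_r)(x_r-x^*)$ and $H=\nabla^2\mathcal L(x^*,\lambda^*)$. Since $g_A(x_r)=\mathcal O(1/\beta_r)$,
$$
x_r-x^*=t_r+o(\|t_r\|)+\mathcal O(1/\beta_r).
$$
For large $r$ we have $\Pi(x_r)b_r=\Pi(x_r)\nabla\mathcal L(x_r,\lambda^*)$. Also $\Pi(x_{r+1})-\Pi(x_r)=o(\alpha_r)$, because $b_r\to0$. Therefore
$$
t_{r+1}=t_r-\alpha_r\Pi(x_r)Ht_r+o(\alpha_r\|t_r\|)+\mathcal O(\alpha_r/\beta_r).
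$$
Positive definiteness gives $\|t_{r+1}\|\le(1-c\alpha_r)\|t_r\|+C\alpha_r/\beta_r$ for some $c>0$. Since $\beta_{r+1}/\beta_r=1+o(\alpha_r)$, the sequence $\beta_r\|t_r\|$ is bounded. ∎

## D. A Strict Saddle That Attracts an Open Set: Proof of Theorem 3

We first find a periodic force that stabilizes the projected gradient flow of a concave quadratic on a wedge. A fourth variable then serves as a clock and makes this force part of the objective.

**Step 1: A control that cancels the instability.** In $\mathbb R^3$, put
$$
v=(1,0,0),\quad h=(1,0,3),\quad e_{1,2}=\frac{(0,2,\pm1)}{\sqrt5},\quad n_{1,2}=\frac{(0,-1,\pm2)}{\sqrt5}.
$$
Let $g_i(x)=\langle n_i,x\rangle$, $\mathcal C=\{g_1\le0,\ g_2\le0\}$ and $H=-hh^\top$. The wedge $\mathcal C$ has edge $\mathbb Rv$ and faces $\mathbb Rv+\mathbb R_+e_i$. We have
$$
\langle e_1,e_2\rangle=\tfrac35,\qquad\langle n_1,n_2\rangle=-\tfrac35,\qquad\langle n_2,e_1\rangle=-\tfrac45.
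$$
For an integrable control $k$, consider
$$
\dot y\in k(t)-Hy-\mathcal N_{\mathcal C}(y), \tag{D1}
$$
where $\mathcal N_{\mathcal C}$ is the normal cone. This inclusion has a unique solution from each point of $\mathcal C$. Two solutions satisfy $\|y(t)-\tilde y(t)\|\le e^{\|H\|t}(\|y(0)-\tilde y(0)\|+\|k-\tilde k\|_{L^1})$ (Brezis, 1973).

A *hold* with vector $k$ runs (D1) with this constant control for a time $t^*$, chosen below. A *kick* with vector $k$ is the time-one map of $\dot y\in k-\mathcal N_{\mathcal C}(y)$. By rescaling time, a kick is the limit of running (D1) with control $k/\eta$ for time $\eta\to0$. The limit is uniform on bounded sets.

Let $\Pi_i$ project onto $\operatorname{span}(v,e_i)$, and put
$$
h_i=\Pi_ih,\qquad u_i=\exp(t^*h_ih_i^\top)\,v.
$$
Start from $y\in\mathcal C$ close to zero, write $\zeta=\langle v,y\rangle$, and make the following moves.

| Move | Resulting point |
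|---|---|
| kick $(0,-1,0)$ | $\zeta v$ |
| kick $e_1$ | $e_1+\zeta v$ |
| hold $He_1+n_1$ | $e_1+\zeta u_1$ |
| kick $n_2$ | $\frac35e_2+\zeta\Pi_2u_1$ |
| hold $\frac35He_2+n_2$ | $\frac35e_2+\zeta\exp(t^*h_2h_2^\top)\Pi_2u_1$ |
| kick $-e_2$ | $\zeta\langle u_1,u_2\rangle v$ |

The first and last kicks reach the edge before time one. They stop there because their vectors lie in its normal cone. During a hold, the point stays on one face with multiplier $1+\mathcal O(\zeta)$, and its offset $\delta$ obeys $\dot\delta=h_ih_i^\top\delta$. The fourth move leaves the first face, reaches the second at time $\frac45+\mathcal O(\zeta)$, and stops.

Here $h_1=v+\frac3{\sqrt5}e_1$ and $h_2=v-\frac3{\sqrt5}e_2$, so $\langle h_1,h_2\rangle=-\frac2{25}$. Also $u_i=v+ch_i$ with $c=\frac5{14}(e^{14t^*/5}-1)$. Thus
$$
\langle u_1,u_2\rangle=1+2c-\tfrac2{25}c^2 .
$$
Choose $t^*>0$ to make this zero. The six moves then send $\mathcal C\cap\{\|y\|\le\rho\}$ to the origin, for some $\rho>0$.

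Approximate the kicks by short controls, and smooth the result in $L^1$. We obtain $\Theta>0$, $R>1$ and $k\in C_c^\infty((0,\Theta))$ such that every solution of (D1) with $\|y(0)\|\le\rho$ satisfies
$$
\|y(\Theta)\|\le\rho/2,\qquad\|y(t)\|\le R-1\quad(0\le t\le\Theta). \tag{D2}
$$

**Step 2: The objective.** For a large integer $N$, let $k_N(t)$ be the periodic extension of $k$ for $t\ge N\Theta$, and zero before. On $\mathbb R^3\times\mathbb R$, define
$$
f(x,z)=-\tfrac12\langle h,x\rangle^2+\tfrac18z^4-e^{-1/z}\big\langle k_N(z^{-2}),x\big\rangle,
$$
where the last term is zero for $z\le0$. That term is $C^\infty$ and flat at $z=0$. On bounded sets, its derivatives are bounded uniformly in $N$.

Under the constraints $g_1,g_2\le0$, the origin is a KKT point with LICQ and zero multipliers. The direction $(v,0)$ is tangent to both constraints and has curvature $-1$.

**Step 3: Entry.** Write the iterates as $(x_r,z_r)$, and put
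$$
t_r=z_r^{-2},\qquad a_r=e^{-1/z_r},\qquad y_r=x_r/a_r,\qquad m_r=(10R+\max\|k\|)\,a_r.
$$
Take $z_1$ in a nontrivial compact interval in $(0,1)$ on which $\alpha_1z_1^2<1$. Until $t_r\ge N\Theta$, we have $z_{r+1}=z_r-\alpha_rz_r^3/2$. Hence $t_r+\alpha_r\le t_{r+1}\le4t_r$. The first index with $t_r\ge N\Theta$ is thus bounded for fixed $N$, and tends to infinity with $N$, uniformly in $z_1$.

Up to that index, $\|x_r\|+\|\lambda_r\|\le C_N\|x_1\|$. For all sufficiently small $x_1$, both $\|y_r\|\le\rho$ and (A7) hold at entry.

**Step 4: Trapping.** After entry, and while $\|y_r\|\le R$,
$$
t_{r+1}-t_r=\alpha_r(1+o(1)),\qquad a_r/a_{r+1}=1+o(\alpha_r),\qquad\|\nabla_xf\|\le m_r,
$$
uniformly as $N\to\infty$. Both $\alpha_r$ and $1/r$ are $o(s_r)$, so (A6) holds for the $x$-block. Its two independent linear constraints satisfy (4). The induction of Section A.3 therefore preserves (A7).

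With (A2), it follows that $\mu_r/a_r$ and $\lambda_{r+1}/a_{r+1}$ are bounded and $\|g_+(y_r)\|=\mathcal O(1/\beta_r)$. Past the entry index, $[\mu_r]_i>0$ implies $|g_i(y_r)|=\mathcal O(1/\beta_r)$. Finally,
$$
\frac{y_{r+1}-y_r}{t_{r+1}-t_r}=k_N(t_r)-Hy_r-J^\top\frac{\mu_r}{a_r}+o(1). \tag{D3}
$$

For $j\ge N$, let $r_j$ be the first index with $t_r\ge j\Theta$. We claim that, for large $N$ and every $j\ge N$, we have $\|y_{r_j}\|\le\rho$ and $\|y_r\|\le R$ on $[r_j,r_{j+1}]$.

If not, take a sequence $N\to\infty$ and, for each $N$, the first period in which this fails. Interpolate $y_r$ linearly in the time $t_r-j\Theta$, stopping at the first exit from the ball of radius $R$. These paths are uniformly Lipschitz. Along a subsequence they converge uniformly, and the scaled multipliers converge weak-*.

The limit path lies in $\mathcal C$ and starts with norm at most $\rho$. The limit multipliers are nonnegative and complementary to it. By (D3), it solves (D1). It either reaches norm $R$ or has norm at least $\rho$ at time $\Theta$. Both contradict (D2).

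Thus $\|x_r\|\le Ra_r$ for all later $r$. Since $\sum\alpha_r=\infty$, we have $t_r\to\infty$, and $(x_r,z_r)\to0$ from an open set of starts.

**Step 5: The assumptions.** After shrinking the open set, these orbits lie in a ball that does not depend on the schedule. Multiply $f$ by a smooth cutoff equal to one on a larger ball, and add box constraints that are inactive there. The orbits do not change. Assumption 1 holds, and Hoffman's error bound for polyhedra gives (4). ∎

## E. Noisy GDPA

### E.1 Proof of Lemma 4

The argument is a localization of the kind used for Schrödinger operators (Simon, 1983). Zhang et al. (2017) use related test vector fields for Langevin dynamics near smooth saddles.

Choose a maximal $\ell$-separated set $\{x_j\}\subset S$, with associated unit vectors $v_j$. Define
$$
\tilde\chi_j(x)=\min\Big\{1,\Big[3-\frac{\|x-x_j\|}\ell\Big]_+\Big\},\qquad\chi_j=\frac{\tilde\chi_j}{\max\{1,(\sum_k\tilde\chi_k^2)^{1/2}\}}.
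$$
Then $\sum\chi_j^2\le1$, with equality on $S+B(0,\ell)$. At most $7^d$ of the supports overlap at any point, and projection onto the unit ball is nonexpansive. Hence $\sum\|\nabla\chi_j\|^2\le7^d/\ell^2$.

Put $\psi_j=\partial_{v_j}F$. Pointwise,
$$
\|\nabla F+T\nabla\log\rho\|^2\ge\psi_j^2+2T\psi_j\,\partial_{v_j}\log\rho.
$$
Multiply by $\chi_j^2\rho$ and integrate by parts. The right side becomes
$$
\int\big(\chi_j^2\psi_j^2-4T\chi_j\psi_j\partial_{v_j}\chi_j-2T\chi_j^2\partial_{v_j}\psi_j\big)\rho\ \ge\ \int\big(2\gamma T\chi_j^2-4T^2\|\nabla\chi_j\|^2\big)\rho.
$$
Summing over $j$ proves the lemma. ∎

### E.2 Proof of Theorem 4

We use the interpolation inequality of Balasubramanian et al. (2022), which builds on Vempala and Wibisono (2019). Rescaled to temperature $T$, it reads as follows. Let $\nabla F$ be Lipschitz and $e^{-F/T}$ integrable. Let $(x,b)$ be square-integrable random vectors, where the law of $x$ has finite free energy. Let $B_t$ be an independent Brownian motion. Then the density $\rho_t$ of $X_t=x-tb+\sqrt{2T}B_t$ satisfies
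$$
\mathcal F(\rho_\alpha)-\mathcal F(\rho_0)\le\int_0^\alpha\Big(-\tfrac34\mathcal I(\rho_t)+\mathbb E\|\nabla F(X_t)-b\|^2\Big)dt. \tag{E1}
$$

**Step 1: Total dissipation is finite.** Since $s_r\to0$, Lemma 1 gives $L^2$ bounds on the iterates and multipliers. Then (A3) gives $\mathbb EE_r^2=\mathcal O(s_r^2)$.

For $r\ge2$, apply (E1) with
$$
F=F_r,\qquad T=T_r=\nu^2\alpha_r/2,\qquad x=x_r,\qquad b=\nabla\mathcal L(x_r,\mu_r).
$$
Then $X_{\alpha_r}$ has the law of $x_{r+1}$. Each $x_r$ with $r\ge2$ has a bounded density and finite second moment, hence finite free energy. The function $F_r$ grows quadratically by the error bound in Section A.3, so $e^{-F_r/T_r}$ is integrable.

For $t\le\alpha_r$ we have $\mathbb E\|X_t-x_r\|^2\le C\alpha_r^2$. Since $\nabla F_r$ is $\mathcal O(\beta_r)$-Lipschitz,
$$
\mathbb E\|\nabla F_r(X_t)-b\|^2\le C\alpha_r^2\beta_r^2 .
$$
These errors are summable over the steps, because $\sum\alpha_r^3\beta_r^2<\infty$ for $p<1/4$.

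Bounded second moments give a uniform lower bound on $\int\rho\log\rho$ for the laws of the iterates. Thus the free energies are bounded below, and replacing $T_r$ by $T_{r+1}$ increases them by at most $C(T_r-T_{r+1})$. Replacing $F_r$ by $F_{r+1}$ costs the summable amount in (C1), now in expectation.

Sum (E1) over $r$. In each step, choose a time in $(0,\alpha_r]$ at which $\mathcal I$ is at most its mean over the step. Let $Y_r$ and $I_r$ be the values of $X_t$ and $\mathcal I(\rho_t)$ at that time. We obtain
$$
\sum_r\alpha_rI_r<\infty. \tag{E2}
$$

**Step 2: First-order conditions.** Fix $\epsilon\in(0,1)$. The law of $Y_r$ is a Gaussian convolution, so its density is smooth and positive and has finite Fisher information. Expanding the square in $\mathcal I$ and integrating by parts gives
$$
\mathbb E\|\nabla F_r(Y_r)\|^2\le I_r+2T_r\,\mathbb E\operatorname{tr}\nabla^2F_r(Y_r)\le I_r+C\alpha_r\beta_r.
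$$
Therefore
$$
\mathbb P\big(\|\nabla F_r(x_r)\|>\epsilon\big)\le C_\epsilon(I_r+\alpha_r\beta_r). \tag{E3}
$$
Write $\hat\lambda(x)=\beta_rg_+(x)/\tau$. If $\|\nabla F_r(x)\|\le\epsilon$, then (4) gives $\|\hat\lambda(x)\|\le(M+1)/\sigma$. Such points lie in a fixed compact set, and their feasibility and slackness errors are $\mathcal O(1/\beta_r)$. For large $r$ they satisfy the first-order conditions of Definition 2.

**Step 3: Curvature.** Let $S_r$ be the set of these points at which the curvature condition fails for $\hat\lambda(x)$. Let $v$ be a unit vector witnessing the failure at $x\in S_r$, and put $\ell_r=\eta/\beta_r$. For almost every $y\in B(x,3\ell_r)$,
$$
v^\top\nabla^2F_r(y)v=v^\top\nabla^2\mathcal L(y,\hat\lambda(y))v+\frac{\beta_r}\tau\sum_{i:\,g_i(y)>0}\langle\nabla g_i(y),v\rangle^2.
$$
Since $\|\hat\lambda(y)-\hat\lambda(x)\|\le3U\eta/\tau$, the first term is at most $-\epsilon+C\eta+o(1)$, uniformly on $S_r$.

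For large $r$, $g_i(y)>0$ implies $g_i(x)\ge-\epsilon$, and hence $\langle\nabla g_i(x),v\rangle=0$. The second term is therefore $\mathcal O(\beta_r\ell_r^2)=o(1)$.

Fix $\eta$ small enough that Lemma 4 applies with $\gamma=\epsilon/2$. Together with Chebyshev's inequality, it gives
$$
\begin{aligned}
\mathbb P(x_r\in S_r)&\le\mathbb P\big(Y_r\in S_r+B(0,\ell_r)\big)+\mathbb P(\|Y_r-x_r\|\ge\ell_r)\\
&\le C_\epsilon\Big(\frac{I_r}{\alpha_r}+\alpha_r\beta_r^2\Big).
\end{aligned} \tag{E4}
$$

**Step 4: Summation.** Multiply (E3) and (E4) by $\alpha_r^2=\alpha_1^2/r$ and sum. By (E2) and $\sum\alpha_r^3\beta_r^2<\infty$, the sum in the theorem has finite expectation. It is therefore almost surely finite for every $\epsilon=1/k$, $k\ge2$, and hence for every $\epsilon>0$. Kronecker's lemma gives density zero.

Finally, let $x^*$ be a strict saddle with a tangent direction $v$ of negative curvature. Suppose that $\epsilon_k$-second-order KKT points $x^{(k)}$ converge to $x^*$, with $\epsilon_k\to0$. Slackness and LICQ force their multipliers to converge to $\lambda^*$. For large $k$, the vector $\Pi(x^{(k)})v$ is admissible in Definition 2. Passing to the limit gives $v^\top\nabla^2\mathcal L(x^*,\lambda^*)v\ge0$, a contradiction.

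So for some $\epsilon>0$, a neighborhood of $x^*$ contains no $\epsilon$-second-order KKT point. The visits to that neighborhood have density zero. ∎
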